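\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xcolor,tikz}
\usepackage[framemethod=TikZ]{mdframed}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}

\mdfsetup{backgroundcolor=black!5,roundcorner=4pt,skipabove=8pt,skipbelow=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\cols}{\mathsf{cols}}
\newcommand{\rows}{\mathsf{rows}}
\newcommand{\stairs}{%
  \foreach \yy/\ww in {0/7,1/3,2/3,3/1,4/1,5/1,6/1}{
    \fill[black!6] (0,-\yy) rectangle (\ww,-\yy-1);
    \draw[black!30,step=1] (0,-\yy-1) grid (\ww,-\yy);}
  \draw[thick] (0,0) rectangle (7,-1) (0,-1) rectangle (3,-3) (0,-3) rectangle (1,-7);
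  \node[left] at (0,-.5) {$G_0$};
  \node[left] at (0,-2) {$G_1$};
  \node[left] at (0,-5) {$G_2$};}

\title{A Short Proof of Fast Kernel Multiplication on Sparse Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel interpolation on sparse grids depends on multiplying quickly by the grid kernel matrix. For a stationary product kernel on a grid of dimension $d$ and resolution $\ell$, Yadav, Sheldon and Musco showed that a recursive algorithm does this in $\bigO(\ell^d2^\ell)$ time. We prove their theorem, for the same algorithm, by one short induction. For correctness we follow a single input entry to a single output entry, which needs neither Kronecker products nor triangular operators. For the running time we count the entries passed to recursive calls. The count also shows that the constant in the bound is independent of $d$ once $\ell\ge3$.
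\end{abstract}

\section{Introduction}

Iterative methods for Gaussian process inference spend most of their time on matrix-vector multiplications (MVMs) with a kernel matrix. Structured kernel interpolation \cite{wn} moves these multiplications to a regular grid, where the fast Fourier transform (FFT) applies. In dimension $d$, a grid of spacing about $2^{-\ell}$ has about $2^{\ell d}$ points, so this is practical only for small $d$.

\medskip
\noindent\textbf{Kernel MVMs on Sparse Grids.}
Yadav, Sheldon and Musco \cite{ysm} use a sparse grid instead, which has $\bigO(\ell^{d-1}2^\ell)$ points \cite{bg}. Their main theorem states that a recursive algorithm multiplies by its kernel matrix in $\bigO(\ell^d2^\ell)$ time. Their proof writes the blocks of the matrix as Kronecker products, derives two identities for sums of these blocks, and then estimates the cost of each step separately.

\medskip
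\noindent\textbf{The Route Through Triangular Operators.}
The shortest alternative that we know in the literature is the unidirectional principle \cite{bz,zeiser,ks,hp}. One splits a one-dimensional matrix into lower and upper triangular parts and proves that each part, applied in the right order, is compatible with restriction to the sparse grid. To reach the theorem of \cite{ysm}, one must then check that the algorithm implements these two parts, and bound their cost.

\medskip
\noindent\textbf{Following One Entry.}
Both arguments describe the intermediate results for a general input. We describe them only for a unit vector. After the first loop of the algorithm, all that remains of a unit vector is one column and one row. A given output entry reads one number from one of them and multiplies it by the missing factor of the kernel (Figure~\ref{fig:paths}). This proves correctness with no auxiliary matrix identity.

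In summary, we prove the full theorem of \cite{ysm} with a two-case check and a single recurrence, and we make its dependence on $d$ explicit. The only outside result used is one-dimensional Toeplitz multiplication by the FFT, which is a subroutine of the algorithm.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.48,font=\small]
  \stairs
  \draw[->,very thick,blue!70!black] (1.5,-2.5)--(1.5,-.5)--(5.5,-.5);
  \fill[blue!70!black] (1.5,-2.5) circle (.2);
  \node[right] at (3,-2.5) {$(s,\bv t)$};
  \node[above] at (1.5,0) {$(x,\bv t)$};
  \node[above] at (5.5,0) {$(x,\bv z)$};
  \node at (4.5,-6) {(a) $i<j$};
  \begin{scope}[xshift=13cm]
    \stairs
    \draw[->,very thick,red!70!black] (5.5,-.5)--(1.5,-.5)--(1.5,-2.5);
    \fill[red!70!black] (5.5,-.5) circle (.2);
    \node[right] at (3,-2.5) {$(x,\bv z)$};
    \node[above] at (1.5,0) {$(s,\bv z)$};
    \node[above] at (5.5,0) {$(s,\bv t)$};
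    \node at (4.5,-6) {(b) $i\ge j$};
  \end{scope}
\end{tikzpicture}
\caption{The grid $\G_{2,2}$, with rows and columns sorted by resolution. An input at $(s,\bv t)\in G_j$ (dot) reaches the output at $(x,\bv z)\in G_i$ (arrowhead) along exactly one path. The vertical step contributes $k_1(x-s)$, and the horizontal step contributes the rest of the kernel.}
\label{fig:paths}
\end{figure}

\section{Background}

\noindent\textbf{Notation.}
A stationary product kernel on $\R^d$ has the form $k(\bv x,\bv y)=\prod_{r=1}^d k_r(x_r-y_r)$. For $d\ge2$ we separate the first coordinate and write
\[
k\big((x,\bv z),(s,\bv t)\big)=k_1(x-s)\,k'(\bv z,\bv t),
\]
so that $k'$ is a stationary product kernel on $\R^{d-1}$. The kernel matrix on a finite set $U$ is $K_U$. It is formed from $k$, $k_1$ or $k'$, according to the coordinates in which $U$ lies. The unit vector at a point $p$ is $\bv e_p$. Arithmetic operations, array accesses and evaluations of a factor $k_r$ have unit cost.

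\subsection{Sparse Grids}

The points of \emph{resolution} $i\ge0$ are the $2^i$ odd multiples of $2^{-i-1}$ in $(0,1)$. We denote this set by $\Omega_i$; these sets are pairwise disjoint. The sparse grid $\G_{\ell,d}$ consists of the points whose $d$ coordinates have resolutions summing to at most $\ell$. In particular,
\[
X_i:=\G_{i,1}=\Omega_0\cup\dots\cup\Omega_i
\]
consists of $2^{i+1}-1$ equally spaced points.

\medskip
\noindent\textbf{Strips and Rectangles.}
Fix $\ell\ge0$ and $d\ge2$. For $0\le i\le\ell$, put
\[
H_i=\G_{\ell-i,d-1},\qquad G_i=\Omega_i\times H_i,\qquad R_i=X_i\times H_i.
\]
The strip $G_i$ contains the points of $\G_{\ell,d}$ whose first coordinate has resolution $i$, so the strips partition the grid. As $i$ increases, $X_i$ grows and $H_i$ shrinks. Since $|X_i|<2|\Omega_i|$, we have $|R_i|<2|G_i|$. We also need the usual bound on the size of the grid, which is proved in Appendix~\ref{app:background}.

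\begin{mdframed}
\begin{proposition}[Size of a Sparse Grid]\label{prop:size}
For all $\ell\ge0$ and $d\ge1$, we have $|\G_{\ell,d}|\le 2^{\ell+1}\binom{\ell+d-1}{d-1}$.
\end{proposition}
\end{mdframed}

\subsection{Toeplitz Multiplication}

An $n\times n$ Toeplitz matrix, given by its $2n-1$ diagonal values, can be multiplied by a vector in $\bigO(n\log(2n))$ operations using a circulant embedding and the FFT \cite{gvl}. With $X_i$ listed from left to right, stationarity makes $K_{X_i}$ Toeplitz. An MVM with $K_{X_i}$ therefore costs $\bigO(i+1)$ operations per entry of the vector.

\section{Fast Multiplication on Sparse Grids}

Algorithm~\ref{alg:mvm} is Algorithm~1 of \cite{ysm}, with the same line numbers and array names. We write it with three operations on an array $F$ whose rows are indexed by $U$ and whose columns are indexed by $W$.
\begin{itemize}
\item $[F]_{U'\times W'}$ is the array on $U'\times W'$ that agrees with $F$ where $F$ is defined and is zero elsewhere. In terms of the selection matrices of \cite{ysm}, it is $\mathcal S_{U',U}F\mathcal S_{W,W'}$. Copying takes constant time per entry written; Appendix~\ref{app:background} gives a suitable storage order.
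\item $\cols(F)$ multiplies each column by $K_U$, using Toeplitz multiplication.
\item $\rows(F)$ multiplies each row by $K_W$, using one recursive call per row.
\end{itemize}

\begin{algorithm}[ht]
\caption{The sparse grid MVM of Yadav, Sheldon and Musco \cite{ysm}}
\label{alg:mvm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE A stationary product kernel and a vector $\bv v$ indexed by $\G_{\ell,d}$
\ENSURE $\bv u=K_{\G_{\ell,d}}\bv v$
\STATE If $d>1$, let $V_i$ be the array of entries of $\bv v$ on $G_i$, for $0\le i\le\ell$
\IF{$d=1$}
\STATE return $K_{X_\ell}\bv v$, computed by Toeplitz multiplication
\ENDIF
\STATE \COMMENT{First loop}
\FOR{$i=0$ to $\ell$}
\STATE $\overline A_i=\cols\big([V_i]_{R_i}\big)$
\STATE $\overline B_i=\rows(V_i)$
\ENDFOR
\STATE \COMMENT{Second loop}
\FOR{$i=0$ to $\ell$}
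\STATE $A_i=\rows\big(\sum_{j>i}[\overline A_j]_{G_i}\big)$
\STATE $B_i=\big[\cols\big(\sum_{j\le i}[\overline B_j]_{R_i}\big)\big]_{G_i}$
\STATE Set the entries of $\bv u$ on $G_i$ to $A_i+B_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mdframed}
\begin{theorem}\label{thm:main}
For all $\ell\ge0$ and $d\ge1$, every stationary product kernel and every input $\bv v$, Algorithm~\ref{alg:mvm} returns $K_{\G_{\ell,d}}\bv v$ after
\[
\bigO\big(2^d(\ell+1)\,|\G_{\ell,d}|\big)
\]
operations, with an absolute implied constant. For $\ell\ge1$ this is $\bigO(\ell^d2^\ell)$, with a constant that depends at most on $d$. For $\ell\ge3$ that constant is also absolute.
\end{theorem}
\end{mdframed}

Correctness together with the bound $\bigO(\ell^d2^\ell)$ is Theorem~1 of \cite{ysm}. The complete proof is in Appendix~\ref{app:proof}, and it rests on two observations.

First, an input in $G_j$ reaches an output in $G_i$ through Lines 7 and 12 if $i<j$, and through Lines 8 and 13 otherwise. Because the sets $X_i$ grow while the sets $H_i$ shrink, the copy between the two lines keeps the one entry that the output needs.

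Second, a call on $m$ entries does $\bigO(\ell+1)$ work per entry and passes $2m$ entries to its recursive calls. We therefore bound the cost \emph{per entry}. This avoids sums over the sizes of the subproblems, and the size of the grid is needed only once, after the induction.

\section{Related Works}

The closest work is \cite{ysm}, to which the algorithm and the theorem belong. Our unit vector check replaces the Kronecker block formula and Claims~2 and~3 in the appendix of that paper. One estimate on the rectangle $R_i$ and one recurrence replace its step-by-step cost analysis.

The idea of choosing the order of two multiplications by comparing resolutions is older. It appears in the work of Balder and Zenger \cite{bz} and of Zeiser \cite{zeiser}, whom \cite{ysm} credits. Kestler and Stevenson \cite{ks} extend it to multi-trees, and Huang, Guo and Cheng \cite[Section~3.3]{hgc} give an elementary account. Holzm\"uller and Pfl\"uger \cite{hp} isolate the underlying lemma: restriction to a downward closed index set respects a matrix product if the left factor is lower triangular or the right factor is upper triangular. H{\o}jlund et al.\ \cite{cuts} recently applied this lemma to Gaussian processes. The lemma is short, but Algorithm~\ref{alg:mvm} is written with whole Toeplitz matrices, so applying the lemma still requires working out the entries produced by Lines 7, 12 and 13. Our proof consists of that last check alone. The splitting, the lemma and the operators on the full grid are not needed.

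Two further ideas are borrowed. Valentin \cite[Chapter~4]{valentin} characterizes when a fixed sequence of coordinate sweeps is correct, in terms of chains of grid points between inputs and outputs. The paths in Figure~\ref{fig:paths} are chains of this kind with one intermediate point. The doubling of work with each dimension is familiar from the UpDown scheme \cite{pflueger}.

\section{Discussion}

The correctness argument uses only the product form of the kernel and the opposite nesting of the sets $X_i$ and $H_i$. Stationarity and the dyadic sizes of the grids enter only in the running time.

\medskip
\noindent\textbf{Limitations and future work.}
Our contribution is to the analysis. The algorithm is unchanged, and the nesting that makes it work is the same one that underlies the earlier proofs. The factor $2^d$ cannot be removed for the algorithm as written, since its base cases receive $2^{d-1}|\G_{\ell,d}|$ entries in total. For $\ell\in\{1,2\}$ this is at least $2^{d-1}(2d+1)$, whereas $\ell^d2^\ell\le2^{d+2}$. Hence the condition $\ell\ge3$ for an absolute constant is sharp. Triangular factorizations avoid the doubling \cite{hp}, but the factors of a Toeplitz matrix need not be Toeplitz. It would be useful to remove the doubling with an equally elementary method.

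\clearpage
\appendix
\begin{center}\Large\textbf{Appendices}\end{center}

\section{Background -- Details}\label{app:background}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
There are $\binom{\ell+d-1}{d-1}$ ways to choose resolutions for the last $d-1$ coordinates with sum at most $\ell$. A choice with sum $q$ accounts for $2^q|X_{\ell-q}|<2^{\ell+1}$ points.
\end{proof}

\noindent\textbf{Storage order.}
As in \cite{ysm}, selecting and reshaping are charged linear time. One layout that achieves this sorts points by total resolution, then by the resolution and value of the first coordinate, and then recursively by the remaining coordinates. Each grid is then a prefix of every finer grid of the same dimension. Thus $\Omega_i$, $X_i$ and $H_i$ are index intervals, and Lines 1 and 14 copy contiguous blocks. The block boundaries come from the sizes $|\G_{q,r}|$ with $q\le\ell$ and $r\le d$. These are tabulated once in $\bigO(d(\ell+1)^2)$ operations, which is within the bound of Theorem~\ref{thm:main}. For the FFT, a point $x\in X_i$ is moved to position $2^{i+1}x$.

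\section{Fast Multiplication on Sparse Grids -- Details}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=|\G_{\ell,d}|$. We show by induction on $d$, for all resolutions and kernels at once, that the algorithm is correct and takes at most
\[
c\,(2^d-1)(\ell+1)\,m
\]
operations, where $c$ is a sufficiently large absolute constant. For $d=1$ this is Toeplitz multiplication. Let $d\ge2$.

\medskip
\noindent\textbf{Correctness.}
The recursive calls are correct by induction, so the output is linear in $\bv v$. It suffices to take $\bv v=\bv e_{(s,\bv t)}$ with $(s,\bv t)\in G_j$, and to show that the output at $(x,\bv z)\in G_i$ is $k_1(x-s)\,k'(\bv z,\bv t)$. Of the arrays computed in the first loop, only $\overline A_j$ and $\overline B_j$ can be nonzero. The former holds $k_1(\cdot-s)$ in column $\bv t$, the latter holds $k'(\cdot,\bv t)$ in row $s$, and their other entries vanish.
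\begin{itemize}
\item If $i<j$, then $B_i=0$. Since $x\in X_j$ and $\bv t\in H_i$, row $x$ of $[\overline A_j]_{G_i}$ is $k_1(x-s)\,\bv e_{\bv t}$. Line 12 gives $A_i(x,\bv z)=k_1(x-s)\,k'(\bv z,\bv t)$.
\item If $i\ge j$, then $A_i=0$. Since $\bv z\in H_j$ and $s\in X_i$, column $\bv z$ of $[\overline B_j]_{R_i}$ is $k'(\bv z,\bv t)\,\bv e_s$. Line 13 gives $B_i(x,\bv z)=k_1(x-s)\,k'(\bv z,\bv t)$.
\end{itemize}

\noindent\textbf{Running time.}
Apart from recursive calls, the work for index $i$ consists of two applications of $\cols$ on $R_i$ and $\bigO(\ell+1)$ copies and additions, each writing at most $|R_i|$ entries. This costs $\bigO((\ell+1)|R_i|)$. Since $\sum_i|R_i|<2m$, the total is at most $c(\ell+1)m$.

The recursive calls receive the rows of two arrays on each strip $G_i$, hence $2m$ entries in all. They have dimension $d-1$ and resolution at most $\ell$. By induction, the whole cost is at most
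\[
c(\ell+1)m+c\,(2^{d-1}-1)(\ell+1)\cdot2m=c\,(2^d-1)(\ell+1)\,m,
\]
which completes the induction.

Finally, for $\ell\ge1$, Proposition~\ref{prop:size} gives
\[
2^d(\ell+1)\,m\;\le\;2^d\cdot2\ell\cdot2^{\ell+1}\prod_{r=1}^{d-1}\frac{\ell+r}{r}
\;=\;8\,\ell^d2^\ell\prod_{r=1}^{d-1}\Big(\frac2r+\frac2\ell\Big).
\]
Every factor of the last product is at most $4$, so the running time is $\bigO(\ell^d2^\ell)$. If $\ell\ge3$, the factors with $r\ge6$ are at most $1$, and the constant does not depend on $d$.
\end{proof}

\end{document}
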